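# Variance Reduction for Saddle Points: A $\sqrt n$ Lower Bound and a Nearly Matching Bregman Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-reduced methods solve a strongly convex-concave average of $n$ smooth saddle functions with $O((n+\sqrt n\,\kappa)\log\frac1\epsilon)$ component gradients, where $\kappa$ is the condition number. When smoothness is required of every component, the known lower bound has $\kappa$ in place of $\sqrt n\,\kappa$. We close this gap. For $\kappa$ above a constant multiple of $\sqrt n$, every randomized algorithm needs $\Omega(\sqrt n\,\kappa\log\frac1\epsilon)$ component gradients, even for bilinear components in polynomial dimension. We then measure smoothness and strong convexity relative to a twice continuously differentiable Bregman kernel. In the same dimensions, the lower bound holds for every such kernel that separates over the two players and has a positive definite Hessian. A new variant of SVRG matches it up to a factor $O(\log^2(2\chi\kappa))$, where $\chi$ bounds the condition number of the kernel on the domain. The algorithm takes its proximal steps in an averaged copy of the kernel. We illustrate the relative smoothness condition on two adversarial prediction problems.

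## 1 Introduction

Many learning problems pit a predictor against an adversary, with a payoff that is an average of many terms:

$$\min_{x\in X}\max_{y\in Y}\;K(x,y),\qquad K=\frac1n\sum_{k=1}^n\psi_k. \tag{1}$$

Stochastic methods exploit this structure by reading one component at a time. For convex minimization their power is well understood. SVRG [2] and its accelerated successors converge linearly, and there are nearly matching lower bounds for all randomized algorithms [3]. Two corresponding questions for saddle points have remained open.

The first concerns the rate. Let every $\psi_k$ be convex-concave and $L$-smooth, let $K$ be $\mu$-strongly convex-concave, and put $\kappa=L/\mu$. Balamurugan and Bach [4] halve the error with $O(n+\kappa^2)$ component gradients, or with $\tilde O(n+\sqrt n\,\kappa)$ after acceleration. Later algorithms [5, 6] have the same factor $\sqrt n$. The lower bound for this class is only $\Omega(n+\kappa)$ [7]. Han, Xie and Zhang [8] reach $\Omega(n+\sqrt n\,\kappa)$ for a larger class, in which smoothness holds in mean square and single components may be $\sqrt n$ times less smooth. Both bounds concern linear-span algorithms. See also [9] for recent work on finite-sum monotone inclusions. To our knowledge, an $\tilde O(n+\kappa)$ algorithm for individually smooth components had not been ruled out.

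The second question concerns the geometry. Shi, Zhang and Yu [1] brought Bregman divergences into saddle-point SVRG and showed that a suitable divergence can greatly reduce the condition number of adversarial prediction. Their analysis, like those of [5, 6], passes through a fixed norm. Relative smoothness [10, 11] dispenses with the norm and compares the Hessians of the objective and the kernel directly. Variance reduction in that setting has been studied for minimization, under further conditions on the kernel such as gain functions or kernel conditioning [12–14].

We address both questions.

- **(a)** The factor $\sqrt n$ is necessary for individually smooth components (§3). This holds for all randomized algorithms, already for bilinear components with a Euclidean regularizer. The instances satisfy the assumptions of [1] and [4]. Without strong convexity the bound becomes $\Omega(\sqrt nL/\epsilon)$ on unit balls, for $\epsilon\le L/(2000\sqrt n)$.
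- **(b)** Under relative smoothness, the same lower bound holds for each fixed kernel of the form $h_{\mathsf x}(x)+h_{\mathsf y}(y)$, in high enough dimension (§3).
- **(c)** Relative smoothness suffices for an $\tilde O(n+\sqrt n\,\kappa)$ algorithm, in which the condition number of the kernel enters only through logarithms (§4).

Section 5 gives two applications. The proofs of the theorems are in the appendices.

## 2 Bregman Divergence and Relative Smoothness

**Saddle functions.** Write $z=(x,y)$ and $Z=X\times Y$, and let $|\cdot|$ be the Euclidean norm. The signed gradients are

$$G_k=[\partial_x\psi_k;\,-\partial_y\psi_k],\qquad G=\frac1n\sum_kG_k .$$

For convex-concave $K$, a saddle point $z^*$ is characterized by

$$\langle G(z^*),z-z^*\rangle\ge0\quad\text{for all }z\in Z. \tag{2}$$

The duality gap of $z$ is $\max_{\bar y}K(x,\bar y)-\min_{\bar x}K(\bar x,y)$.

**Bregman divergence.** A convex $C^2$ kernel $h$ gives local norms $\|v\|_z^2=v^\top\nabla^2h(z)v$ and a divergence

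$$\Delta(u,z)=h(u)-h(z)-\langle\nabla h(z),u-z\rangle=\int_0^1(1-s)\,\|u-z\|^2_{z+s(u-z)}\,ds. \tag{3}$$

We write $\Delta_\rho$ for the divergence of another kernel $\rho$.

**Assumption 1.** *$Z$ is compact and convex. On a neighborhood of $Z$, $h$ is $C^2$ and each $G_k$ is $C^1$. For all $z\in Z$, all $k$ and all vectors $u,v$:*

1. *$I\preceq\nabla^2h(z)\preceq\chi I$;*
2. *$|u^\top\nabla G_k(z)v|\le L\|u\|_z\|v\|_z$;*
3. *$v^\top\nabla G(z)v\ge\mu\|v\|_z^2$.*

After scaling, part 1 holds for some $\chi$ whenever the Hessian is positive definite on $Z$. Part 2 holds if $h$ is 1-strongly convex and $G_k$ is $L$-Lipschitz in a common norm. In the other direction, part 2 only gives the Euclidean Lipschitz constant $\chi L$, so a reduction to Euclidean methods costs a power of $\chi$.

**Queries and visits.** A *query* chooses $k$ and $z$ and receives $\psi_k(z)$ and $G_k(z)$. Algorithms may be randomized and adaptive, and all other computation is free. A *visit* is a run of consecutive queries to one component. Our lower bounds count visits, and therefore also bound the number of queries.

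## 3 Lower Bounds for Finite-Sum Saddle Points

Throughout this section $n\ge2$, and the algorithm makes at most $B\ge1$ queries in at most $T$ visits. Its output is $\hat z$. Consider first

$$\min_{x\in\mathbb R^d}\max_{y\in\mathbb R^d}\;\frac1n\sum_{k=1}^nx^\top C_ky+\frac\mu2|x|^2-\frac\mu2|y|^2-x_1. \tag{4}$$

**Theorem 1.** *Let $\kappa=L/\mu\ge1$ and $\epsilon\in(0,1)$, and suppose that*

$$T\le(n-1)\Big(\frac{\kappa}{6\sqrt n}\log\frac1{2\epsilon}-1\Big).$$

*If $d$ exceeds a fixed polynomial in $n,B,\kappa,1/\epsilon$, there are matrices $C_k$ of spectral norm at most $L$ such that, on problem (4),*

$$|\hat z-z^*|^2>\epsilon|z^*|^2$$

*with probability at least $0.9$.*

For example, if $\kappa\ge12\sqrt n$ and $\epsilon\le1/(2e)$, more than $\frac1{24}\sqrt n\,\kappa\log\frac1{2\epsilon}$ queries are needed. This matches the Euclidean linear rate of [6] up to a constant. The same construction handles problems without strong convexity.

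**Corollary 1.** *Let $0<\epsilon\le L/(2000\sqrt n)$ and $T\le\sqrt nL/(8000\epsilon)$. Let $X,Y$ be Euclidean unit balls whose common dimension exceeds a fixed polynomial in $n,B,L/\epsilon$. There are convex-concave quadratics $\psi_k$, each $L$-smooth, on which $\hat z$ has duality gap greater than $\epsilon$ with probability at least $0.9$.*

Changing the kernel can change the condition number of a given problem. The next theorem shows that it cannot improve the worst-case dependence on the relative condition number.

**Theorem 2.** *Let $\kappa=L/\mu\ge9$ and $\epsilon\in(0,1)$, and let $d$ exceed a fixed polynomial in $n,B,\kappa,1/\epsilon$. Fix convex bodies $X,Y\subset\mathbb R^d$, an interior point $z_0$ of $Z$, and any $C^2$ kernel $h=h_{\mathsf x}(x)+h_{\mathsf y}(y)$ satisfying part 1 of Assumption 1. Suppose that*

$$T\le(n-1)\Big(\frac{\kappa}{24\sqrt n}\log\frac1{4\epsilon}-1\Big).$$

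*Then there are convex-concave $\psi_k$ satisfying Assumption 1 on which $\Delta(z^*,\hat z)>\epsilon\Delta(z^*,z_0)$ with probability at least $0.9$.*

**The mechanism.** The constructions of [7, 8] distribute the links of a chain among the components, so that one well-chosen query advances one link. Here all $n$ components contribute to every link, in orthogonal directions. Averaging then weakens the coupling by only $\sqrt n$, while a full link costs order $n$ queries.

An infinite-dimensional model shows this clearly. Take an orthonormal basis indexed by the finite words over $\{1,\dots,n\}$. Let $b$ be the empty word, and let $W_k$ append the letter $k$. The operator $S_k=W_k-W_k^*$ is skew, has norm at most 2, and exchanges words of even and odd length. It is therefore the signed gradient of a bilinear function.

Put $S=n^{-1/2}\sum_kS_k$, and let $r\in(0,1)$ solve $r(\lambda+r)=1$. The solution of $(\lambda I+S)z=b$ has coefficient $r(-r/\sqrt n)^\ell$ at each word of length $\ell$. For small $\lambda$, its normalized squared coefficients describe a word with independent uniform letters and mean length about $1/\lambda$.

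A linear-span method reaches only those words that can be read from its sequence of visits, with skips and repetitions allowed. Each random letter requires on average at least $(n-1)/2$ further visits. Order $n/\lambda$ visits are therefore needed, and $\lambda$ is of order $\sqrt n/\kappa$.

**Discussion.** The word model is the Fock space of free probability, which describes large independent Gaussian matrices [17]. Appendix A works directly with those matrices. This removes the span restriction and gives polynomial dimension. Random matrices were used for lower bounds with a single matrix in [18, 19], and the conditioning argument is standard in that literature and in [20]. The new step is a recursion that credits each component only with what was known at its last visit.

Because the theorems count visits, they also cover methods that approximate the proximal map of a component by repeated queries. Theorem 2 concerns the relatively smooth class. It does not exclude faster rates for the smaller class defined by a particular non-Euclidean norm.

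## 4 Radial SVRG for Saddle Points

SVRG estimates $G(z)$ by $G(p)+G_k(z)-G_k(p)$, where $p$ is a pivot. Under Assumption 1, the correction is controlled by the curvature of $h$ along the whole segment from $p$ to $z$. An ordinary Bregman step only uses the curvature near $z$, which can be much smaller. We therefore take steps in a kernel that collects curvature from the segment:

$$\rho_p(z)=\Delta(z,p)+\int_a^{1-a}\frac{\Delta(p+s(z-p),\,p)}{s^2(1-s)}\,ds,\qquad a=\frac1{2\chi}. \tag{5}$$

By convexity, $\Delta(p+s(z-p),p)\le s\Delta(z,p)$. Hence the extra curvature has only a logarithmic price:

$$\Delta_{\rho_p}(z,p)=\rho_p(z)\le\tau\,\Delta(z,p),\qquad\tau:=1+2\log(2\chi-1). \tag{6}$$

The following inequality replaces the use of a fixed dual norm.

**Lemma 1.** *Under parts 1 and 2 of Assumption 1, for all $p,z,u\in Z$, all $k$ and $0<\eta\le1/(2L)$,*

$$|\langle G_k(z)-G_k(p),\,u-z\rangle|\le\frac1\eta\Delta_{\rho_p}(u,z)+\eta L^2\big(2\Delta(z,p)+\Delta(u,p)\big).$$

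> **Algorithm 1: One epoch of Radial SVRG from the pivot $p$**
>
> 1. Set $\eta=\mu/(16L^2)$, $m=\lceil64\tau\kappa^2\rceil$ and $z_0=p$. Compute $G(p)$.
> 2. For $t=0,\dots,m-1$, draw $k$ uniformly, set $g_t=G_k(z_t)-G_k(p)$, and update
> $$z_{t+1}=\arg\min_{z\in Z}\Big\{\langle G(p)+g_t,z\rangle+3\eta L^2\Delta(z,p)+\tfrac1\eta\Delta_{\rho_p}(z,z_t)\Big\}.$$
> 3. Return a point $p^+$ drawn uniformly from $z_1,\dots,z_m$.

**Acceleration.** Put $\alpha=L/\sqrt n$ and $q=\mu/(\alpha+\mu)$. Given a center $w$, form the components

$$G_k+\alpha(\nabla h-\nabla h(w)). \tag{7}$$

They satisfy Assumption 1 with constants $L+\alpha$ and $\mu+\alpha$. Run $\lceil2\log_2(6\chi/q)\rceil$ consecutive epochs on them, starting from the pivot $w$. The result is the next center.

**Theorem 3.** *Let Assumption 1 hold with $\mu>0$. The $G_k$ may be arbitrary vector fields, and $z^*$ is the solution of (2).*

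*(a) One epoch uses $O(n+\tau\kappa^2)$ queries and satisfies $\mathbb E\Delta(z^*,p^+)\le\frac12\Delta(z^*,p)$.*

*(b) For $0<\epsilon\le1/2$, the accelerated method started at $w_0$ returns $\hat z$ with $\mathbb E\Delta(z^*,\hat z)\le\epsilon\Delta(z^*,w_0)$ after*

$$O\Big((n+\sqrt n\,\kappa)\,\log(2\chi)\,\log(2\chi\kappa)\,\log\frac1\epsilon\Big)$$

*queries.*

**Corollary 2.** *Let (1) satisfy Assumption 1 with $\mu=0$. Put $\Theta=\max_Z\Delta(\cdot,w_0)$ and $\Gamma=\max_Z|G|$. For $0<\epsilon\le L\Theta$, expected duality gap at most $\epsilon$ is attained with $\tilde O(n+\sqrt nL\Theta/\epsilon)$ queries. The hidden factors are polylogarithmic in $\chi$, $L\Theta/\epsilon$ and $2+\Gamma\sqrt\Theta/\epsilon$.*

**Discussion.** For $\kappa\ge48\sqrt n$ and $\epsilon\le1/(4e)$, Theorems 2 and 3 agree up to $O(\log^2(2\chi\kappa))$ for every kernel covered by Theorem 2. Theorem 3 also permits kernels that couple the players, and components that are not convex-concave.

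The pull toward the pivot is taken from [5], and the outer loop follows [4, 21]. Lemma 1 resembles relative Lipschitzness [15] and area convexity [16]. Those are three-point conditions in the given kernel. Here such a condition is derived, in a modified kernel, from a pointwise bound. Its last term shrinks with $\eta$, which is what variance reduction requires.

The theorem counts gradient queries. Each update also solves a strongly convex problem in $\rho_p$, which involves no further queries. This kernel separates over coordinates whenever $h$ does, but the update need not have a closed form.

## 5 Application to Adversarial Prediction

**F-score.** For $N$ examples, Shi et al. [1] reduce the F-score game to variables $\boldsymbol\alpha,\boldsymbol\beta$ in

$$\mathcal S=\{\boldsymbol\alpha\in\mathbb R_+^{N\times N}:\ \mathbf 1^\top\boldsymbol\alpha\le1,\ \ i\|\boldsymbol\alpha_i\|_\infty\le\|\boldsymbol\alpha_i\|_1\ \text{for all }i\}.$$

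Apart from linear terms and entropy regularizers of weight $\mu$, the payoff is

$$Q(\boldsymbol\alpha,\boldsymbol\beta)=\sum_{i,j}c_{ij}\boldsymbol\alpha_i^\top\boldsymbol\beta_j+(\mathbf 1^\top\boldsymbol\alpha)(\mathbf 1^\top\boldsymbol\beta),\qquad c_{ij}=\frac{2ij}{i+j}.$$

Its smoothness constant in $\ell_1$ is $N+1$. Relative to the entropy it is at most 3. Indeed, the constraints give $\sum_jc_{ij}\beta_{jl}\le2\sum_jj\beta_{jl}\le2$, and likewise for $\boldsymbol\alpha$. By Cauchy–Schwarz,

$$\sum_{i,j,l}c_{ij}|u_{il}v_{jl}|\le\Big(\sum_{i,j,l}c_{ij}\beta_{jl}\frac{u_{il}^2}{\alpha_{il}}\Big)^{1/2}\Big(\sum_{i,j,l}c_{ij}\alpha_{il}\frac{v_{jl}^2}{\beta_{jl}}\Big)^{1/2}\le2\|u\|_{\boldsymbol\alpha}\|v\|_{\boldsymbol\beta}.$$

The remaining term contributes 1, since $|\mathbf 1^\top u|\le\|u\|_{\boldsymbol\alpha}$.

On the shrunken set $(1-\delta)\mathcal S+\delta N^{-2}\mathbf 1\subset\mathcal S$, Assumption 1 therefore holds with a single component, $L=3+\mu$ and $\chi=N^2/\delta$. For $\mu=1$, Theorem 3 uses $\tilde O(1)$ full gradients, or $\tilde O(N)$ of the row gradients of [1]. The bound in [1] is $\tilde O(N^4)$. In this example the gain comes from the local norms and from treating the sum as one component.

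**Log loss.** Suppose an adversary reweights groups of observations against a mixture of $d$ fixed densities:

$$\psi_k(x,y)=-\sum_gy_g\log\langle a_{kg},x\rangle,\qquad a_{kg}\in\mathbb R_+^d\setminus\{0\}.$$

Let $x$ and $y$ range over simplices with all coordinates at least $\delta$. The smoothness constants in $\ell_1$ and $\ell_2$ can be of order $\delta^{-2}$.

Take $h=-\sum_i\log x_i+\sum_gy_g\log y_g$. Then

$$\frac{|\langle a_{kg},u\rangle|}{\langle a_{kg},x\rangle}\le\max_i\frac{|u_i|}{x_i}\le\|u\|_x,\qquad\|v\|_1\le\|v\|_y.$$

Each of the three nonzero blocks of $\nabla G_k$ has local norm at most 1. Thus $L\le2$ for all data, and $\chi=\delta^{-2}$. From the uniform starting point, $\Theta\le(d+1)\log(1/\delta)$. Corollary 2 gives $\tilde O(n+\sqrt n\,d/\epsilon)$ queries, with only logarithmic dependence on $1/\delta$.

## 6 Conclusions and Future Work

For ill-conditioned finite-sum saddle-point problems in high dimension, the factor $\sqrt n$ remains necessary when every component is smooth and convex-concave. Relative smoothness yields the same gradient complexity, up to logarithms of the two condition numbers. We have not determined the exact logarithmic factors. It would also be useful to attain the upper bound using only the proximal map of the original kernel.

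## A Proofs for Section 3

We use two standard Gaussian facts. First, a $d\times d$ matrix with independent $N(0,1/d)$ entries has spectral norm at most 3 with probability at least $1-e^{-d/2}$ [23]. Second, if $\xi$ is a standard Gaussian vector and $f$ is a bounded $C^1$ vector field with bounded derivative, then [22]

$$\mathbb E\big(\langle\xi,f(\xi)\rangle-\operatorname{div}f(\xi)\big)^2=\mathbb E|f(\xi)|^2+\mathbb E\operatorname{tr}\big((\nabla f(\xi))^2\big). \tag{8}$$

### A.1 The random instance

Let $A_1,\dots,A_n$ be independent $d\times d$ matrices with independent $N(0,1/d)$ entries. Put

$$S_k=\begin{pmatrix}0&A_k\\-A_k^\top&0\end{pmatrix},\qquad A=\frac1{\sqrt n}\sum_kA_k,\qquad S=\frac1{\sqrt n}\sum_kS_k.$$

The matrix $S$ has the same law as each $S_k$. Fix $\lambda>0$, let $b$ be the first coordinate vector of the $x$-block, and set

$$R=(\lambda I+S)^{-1},\qquad\bar z=Rb.$$

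Since $S$ is skew, $\|R\|\le1/\lambda$ and $|\bar z|\le1/\lambda$. Define

$$r=\frac{\sqrt{\lambda^2+4}-\lambda}2,\qquad J=\frac r\lambda=\frac{r^2}{1-r^2}.$$

Then $r(\lambda+r)=1$ and $\log(1/r)=\operatorname{arsinh}(\lambda/2)\le\lambda/2$.

Call a random variable *negligible* if its expected absolute value is at most $C(B+\lambda+1/\lambda)^C/\sqrt d$ for an absolute constant $C$. We write $\approx$ for equality up to a negligible variable.

**Proposition 1.** *Let $d\ge8B+2$. Suppose an algorithm obtains at most $B$ products $S_kz$ in at most $T$ visits and outputs $\hat z$. There is a negligible $\omega\ge0$ such that*

$$\big||\bar z|^2-J\big|\le\omega,\qquad|\hat z-\bar z|^2\ge J\,r^{4+4T/(n-1)}-\omega.$$

*Proof.* Condition on the algorithm's random seed. Call a vector *pure* if it lies in the $x$-block or the $y$-block. Split each query into two pure queries.

Let $U_k$ be the span of the pure queries made so far to component $k$. By linearity, we may assume that each new query to $k$ is a unit vector orthogonal to $U_k$. A query that already lies in $U_k$ is skipped and contributes zero to all sums below.

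Let $V$ be the span of $b$ and all pure queries and responses so far. It is spanned by pure vectors, and $\dim V\le4B+1\le d/2$. We write $\Pi_W$ for the orthogonal projection onto a subspace $W$.

**Step 1: the conditional law.** Put $Q_k=I-\Pi_{U_k}$. The matrix

$$S_k-Q_kS_kQ_k=S_k\Pi_{U_k}-(S_k\Pi_{U_k})^\top-\Pi_{U_k}S_k\Pi_{U_k} \tag{9}$$

is determined by the history. Given the history, the matrices $Q_kS_kQ_k$ are independent. Each has the law of $Q_k\tilde S_kQ_k$, where $\tilde S_k$ is a fresh copy of $S_k$.

This follows by induction. Choose pure orthonormal coordinates on $U_k^\perp$ that include the next query. In these coordinates the query reveals one row or one column of the remaining Gaussian matrix, and the other entries are independent of it.

**Step 2: unseen directions.** Let $O$ be an orthogonal map that preserves both blocks and fixes $V$ pointwise. Conjugation by $O$ preserves the matrices (9) and the projections $Q_k$. By Step 1 it preserves the conditional law of $(S_1,\dots,S_n)$, and it sends $\bar z$ to $O\bar z$.

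The part of $V^\perp$ in either block has dimension at least $d/2$. Averaging over $O$ shows that every unit vector $w\perp V$ determined by the history satisfies

$$\mathbb E\langle w,\bar z\rangle^2\le\frac2{\lambda^2d}. \tag{10}$$

**Step 3: a new response.** Let $v$ be the next query, made to component $k$. Let $P$ project onto the part of $V^\perp$ in the block opposite to $v$. The new part of the response is $g=PS_kv$.

By Step 1, given the history, $\xi=\sqrt d\,g$ is standard Gaussian on the range of $P$. Moreover,

$$S=S^\circ+\frac{\xi v^\top-v\xi^\top}{\sqrt{nd}},$$

where $S^\circ$ is skew and conditionally independent of $\xi$. Condition also on $S^\circ$, and put $f(\xi)=P\bar z$. For $e$ in the range of $P$,

$$\nabla f[e]=-\frac{PR\big(e\langle v,\bar z\rangle-v\langle e,\bar z\rangle\big)}{\sqrt{nd}},\qquad\operatorname{div}f=-\frac{\operatorname{tr}(PR)\langle v,\bar z\rangle-\langle PRv,\bar z\rangle}{\sqrt{nd}}.$$

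We have $|f|\le1/\lambda$ and $\|\nabla f\|\le2/(\lambda^2\sqrt d)$. The right side of (8) is therefore at most $\lambda^{-2}+4\lambda^{-4}$. Since $\langle g,\bar z\rangle=\langle\xi,f\rangle/\sqrt d$ and $|\langle PRv,\bar z\rangle|\le\lambda^{-2}$, we get

$$\langle g,\bar z\rangle\approx-\frac{\operatorname{tr}(PR)}{d\sqrt n}\langle v,\bar z\rangle.$$

The diagonal blocks of $R$ are $\lambda(\lambda^2I+AA^\top)^{-1}$ and $\lambda(\lambda^2I+A^\top A)^{-1}$. They have the same trace, which we write as $d\hat r$, with $0<\hat r\le1/\lambda$. The projection $P$ omits at most $4B+1$ dimensions of its block, so $|\operatorname{tr}(PR)-d\hat r|\le(4B+1)/\lambda$. Hence

$$\langle g,\bar z\rangle\approx-\frac{\hat r}{\sqrt n}\langle v,\bar z\rangle. \tag{11}$$

**Step 4: the constants.** By rotational invariance, the joint law of $\langle b,Rb\rangle$ and $\hat r$ is unchanged if $b$ is replaced by an independent uniform unit vector in the $x$-block. For a symmetric matrix $H$, the quadratic form at such a vector has mean $\operatorname{tr}(H)/d$ and variance at most $2\|H\|^2/d$. Thus $\langle b,\bar z\rangle\approx\hat r$.

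Next apply (11) to the single matrix $S$, with no history and $v=b$. This gives $\langle Sb,\bar z\rangle\approx-\hat r\langle b,\bar z\rangle$. On the other hand, $S\bar z=b-\lambda\bar z$ gives exactly

$$\langle Sb,\bar z\rangle=\lambda\langle b,\bar z\rangle-1.$$

Therefore $\hat r(\lambda+\hat r)\approx1$. Since

$$\hat r(\lambda+\hat r)-1=(\hat r-r)(\lambda+\hat r+r)\quad\text{and}\quad\lambda+r=1/r\ge1,$$

we obtain $\hat r\approx r$. Skewness of $S$ also gives $\lambda|\bar z|^2=\langle b,\bar z\rangle$. Thus

$$\langle b,\bar z\rangle^2\approx r^2,\qquad|\bar z|^2\approx J. \tag{12}$$

In Step 3, $\mathbb E\big||g|-1\big|\le\mathbb E\big||g|^2-1\big|\le(4B+1)/d+\sqrt{2/d}$. We may therefore replace $g$ by $g/|g|$ and $\hat r$ by $r$ in (11). Both sides are then bounded by $1/\lambda$, so we may square them:

$$\Big\langle\frac g{|g|},\bar z\Big\rangle^2\approx\frac{r^2}n\langle v,\bar z\rangle^2. \tag{13}$$

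**Step 5: the recursion.** Build an orthonormal basis of $V$ in chronological order. It consists of $b$, the normalized new parts of the queries, and the vectors $g/|g|$. Their contributions to $|\Pi_V\bar z|^2$ are given by (12), (10) and (13), respectively.

The queries to component $k$ form an orthonormal basis of $U_k$. Summing the absolute errors over the whole run gives one negligible $\omega_1\ge0$ such that, at all times,

$$|\Pi_V\bar z|^2\le r^2+\frac{r^2}n\sum_{k=1}^n|\Pi_{U_k}\bar z|^2+\omega_1.$$

Pad the run with empty visits if necessary. Let $\Phi_j$ be $|\Pi_V\bar z|^2$ after $j$ visits, and put $\Phi_j=0$ for $j<0$. This sequence is nondecreasing.

If the last visit to component $k$ was visit $j_k$, then $|\Pi_{U_k}\bar z|^2\le\Phi_{j_k}$. Unvisited components contribute zero, and the numbers $j_k$ are distinct. Hence

$$\Phi_j\le r^2+\omega_1+\frac{r^2}n\sum_{l=0}^{n-1}\Phi_{j-l}\qquad(0\le j\le T). \tag{14}$$

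Put $\theta=r^{4/(n-1)}$ and

$$\Psi_j=J+\frac{\omega_1}{1-r^2}-J\theta^{\,j+n-1}.$$

For $-(n-1)\le j<0$ we have $\Psi_j\ge0=\Phi_j$. By the AM–GM inequality,

$$\frac{r^2}n\sum_{l=0}^{n-1}\theta^{-l}\ge r^2\theta^{-(n-1)/2}=1.$$

So $\Psi$ satisfies (14) with the inequality reversed. Since $r^2/n<1$, induction gives $\Phi_j\le\Psi_j$. In particular,

$$\Phi_T\le J-Jr^{4+4T/(n-1)}+\frac{\omega_1}{1-r^2}.$$

The last term is negligible, because $1/(1-r^2)\le1+1/\lambda$.

Finally, $\hat z$ lies in the span of the final $V$ and one unit vector $w\perp V$ determined by the history. Thus

$$|\hat z-\bar z|^2\ge|\bar z|^2-\Phi_T-\langle w,\bar z\rangle^2.$$

The proposition follows from (10) and (12). ∎

### A.2 Proof of Theorem 1

We first record a consequence of Proposition 1. Suppose that

$$T\le(n-1)\Big(\frac1{2\lambda}\log\frac1{2\epsilon}-1\Big). \tag{15}$$

Since $\log(1/r)\le\lambda/2$, we have $r^{4+4T/(n-1)}\ge2\epsilon$. Take $d$ larger than a suitable polynomial in $n,B,\lambda,1/\lambda,1/\epsilon$. By Markov's inequality and the Gaussian norm bound, with probability at least $0.9$ we have $\omega<\epsilon J/2$ and $\max_k\|A_k\|\le3$. On this event,

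$$|\hat z-\bar z|^2\ge2\epsilon J-\omega>\epsilon(J+\omega)\ge\epsilon|\bar z|^2.$$

By averaging, there are fixed matrices with $\max_k\|A_k\|\le3$ on which $|\hat z-\bar z|^2>\epsilon|\bar z|^2$ with probability at least $0.9$ over the algorithm's seed.

Now take $C_k=LA_k/3$ and $\lambda=3\sqrt n/\kappa$. The signed gradient of (4) is

$$\frac L{3\sqrt n}(\lambda I+S)z-b.$$

So $z^*$ is a known multiple of $\bar z$. One product $S_kz$ determines the value and gradient of component $k$ at $z$, and the hypothesis on $T$ is exactly (15). Rescaling the output finishes the proof. ∎

### A.3 Proof of Corollary 1

Put $\lambda=2000\sqrt n\,\epsilon/L\le1$ and

$$\psi_k=\frac L4\Big[x^\top A_ky+\frac\lambda{2\sqrt n}\big(|x|^2-|y|^2\big)-\frac{\sqrt\lambda}{2\sqrt n}x_1\Big].$$

These functions are convex-concave, and they are $L$-smooth when $\|A_k\|\le3$. The unconstrained saddle point is $z^*=\sqrt\lambda\,\bar z/2$.

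The hypothesis gives $T\le n/(4\lambda)\le(n-1)/(2\lambda)$. Hence $r^{4+4T/(n-1)}\ge e^{-3}$. Also $r>0.61$. Apply Proposition 1 to the output $2\hat z/\sqrt\lambda$. For polynomially large $d$, with probability at least $0.9$ we have $\omega\le0.01$ and $\max_k\|A_k\|\le3$.

On this event $|z^*|^2\le(r+\lambda\omega)/4<1$, so $z^*$ is feasible. The duality gap of $\hat z$ is at least

$$K(\hat x,y^*)-K(x^*,\hat y)=\frac{L\lambda}{8\sqrt n}|\hat z-z^*|^2\ge62.5\,\epsilon\,(re^{-3}-\lambda\omega)>\epsilon.$$

Averaging again gives a fixed instance. ∎

### A.4 Proof of Theorem 2

The divergence and parts 2 and 3 of Assumption 1 are invariant under invertible affine changes of $x$ and of $y$. They are also unchanged when an affine function is added to $h$. We may therefore assume that $z_0=0$, $\nabla h(0)=0$ and $\nabla^2h(0)=I$. Choose a ball $\{|z|\le\varrho\}\subset Z$ on which $\nabla^2h\succeq\frac34I$.

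Fix a smooth $\zeta_0:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,-1]$ and 0 on $[0,\infty)$. For $0<\delta\le1$ put $\zeta(z)=\zeta_0(\delta\log(|z|/\varrho))$, with $\zeta(0)=1$. This function equals 1 near the origin and vanishes outside the ball. It satisfies

$$|z|\,|\nabla\zeta(z)|+|z|^2\|\nabla^2\zeta(z)\|=O(\delta).$$

For matrices with $\|A_k\|\le3$ and a small $\sigma>0$, define

$$\psi_k=\frac L6\zeta(z)\,x^\top A_ky+2\mu\big(h_{\mathsf x}(x)-h_{\mathsf y}(y)\big)-\frac{\sigma L}{6\sqrt n}x_1.$$

The product rule gives

$$\nabla G_k=\frac L6\zeta S_k+E_k+2\mu\nabla^2h,$$

where $E_k$ is supported in the ball and $\|E_k\|=O(L\delta)$. Choose $\delta$ so that $\|E_k\|\le\frac34\mu$. The symmetric part of $\nabla G_k$ then dominates $\mu\nabla^2h$, so each $\psi_k$ is convex-concave. Its relative smoothness constant is at most $\frac23L+3\mu\le L$. Thus Assumption 1 holds. One product $S_kz$ again answers a query.

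Put $\lambda=12\sqrt n/\kappa$. Near the origin,

$$G(z)=\frac L{6\sqrt n}\big((\lambda I+S)z-\sigma b\big)+2\mu\big(\nabla h(z)-z\big).$$

Let $\sigma\to0$. All estimates below are uniform over the matrices under consideration.

Since $|\bar z|\le1/\lambda$, we have $G(\sigma\bar z)=o(\sigma)$. The field $G$ is strongly monotone on $Z$ in the Euclidean norm, with a constant $c>0$ that depends only on $\mu$, $h$ and $Z$. By (2),

$$c\,|\sigma\bar z-z^*|^2\le\langle G(\sigma\bar z),\sigma\bar z-z^*\rangle.$$

So $z^*=\sigma\bar z+o(\sigma)$.

Suppose that $\Delta(z^*,\hat z)\le\epsilon\Delta(z^*,0)$. Strong convexity of $h$ gives $\hat z=O(\sigma)$. By (3) and continuity of the Hessian,

$$|\hat z-z^*|^2\le(1+o(1))\,\epsilon|z^*|^2.$$

Also $|\bar z|\ge1/(\lambda+3\sqrt n)$. For one sufficiently small $\sigma$, independent of the matrices, we conclude that $|\hat z/\sigma-\bar z|^2\le2\epsilon|\bar z|^2$.

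The hypothesis on $T$ is (15) with $2\epsilon$ in place of $\epsilon$. By the argument in A.2, there are fixed matrices on which the last inequality fails with probability at least $0.9$. ∎

## B Proofs for Section 4

### B.1 Proof of Lemma 1

Write $\rho=\rho_p$. For $w\in Z$ put $w_s=p+s(w-p)$. Differentiating (5) twice gives

$$v^\top\nabla^2\rho(w)v=\|v\|_w^2+\int_a^{1-a}\frac{\|v\|_{w_s}^2}{1-s}\,ds. \tag{16}$$

By part 2 of Assumption 1,

$$|\langle G_k(w)-G_k(p),v\rangle|\le L\int_0^1\|w-p\|_{w_s}\|v\|_{w_s}\,ds.$$

The two end intervals, of length $a$ each, contribute to the integral at most

$$2a\chi\,|w-p|\,|v|\le\sqrt{2\Delta(w,p)}\,\|v\|_w.$$

By Cauchy–Schwarz and (3), the middle interval contributes at most

$$\sqrt{\Delta(w,p)}\,\Big(\int_a^{1-a}\frac{\|v\|_{w_s}^2}{1-s}\,ds\Big)^{1/2}.$$

Another use of Cauchy–Schwarz, with (16), gives

$$|\langle G_k(w)-G_k(p),v\rangle|\le L\sqrt{3\Delta(w,p)\;v^\top\nabla^2\rho(w)v}. \tag{17}$$

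This bound is local, and the Hessian may change quickly between $z$ and $u$. To pass to a finite step, put $v=u-z$ and

$$\varphi(t)=\langle G_k(z+tv)-G_k(p),v\rangle,\qquad c(t)=v^\top\nabla^2\rho(z+tv)v.$$

We have $\int_0^1(1-t)c(t)\,dt=\Delta_\rho(u,z)$. Part 2 of Assumption 1 and (16) give $|\varphi'(t)|\le Lc(t)$. Integration by parts gives

$$\varphi(0)=\int_0^12(1-t)\varphi(t)\,dt-\int_0^1(1-t)^2\varphi'(t)\,dt.$$

By convexity of $\Delta(\cdot,p)$,

$$\int_0^1(1-t)\Delta(z+tv,p)\,dt\le\tfrac13\Delta(z,p)+\tfrac16\Delta(u,p).$$

Apply (17) and Cauchy–Schwarz to the first integral in the formula for $\varphi(0)$. This yields

$$|\varphi(0)|\le2L\sqrt{\big(\Delta(z,p)+\tfrac12\Delta(u,p)\big)\Delta_\rho(u,z)}+L\Delta_\rho(u,z).$$

The first term is at most $\frac1{2\eta}\Delta_\rho(u,z)+\eta L^2(2\Delta(z,p)+\Delta(u,p))$. The second is at most $\frac1{2\eta}\Delta_\rho(u,z)$. ∎

### B.2 Proof of Theorem 3

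Integrating part 3 of Assumption 1 and using (2), we obtain, for all $z\in Z$,

$$\langle G(z),z-z^*\rangle\ge\mu\langle\nabla h(z)-\nabla h(z^*),z-z^*\rangle\ge\mu\Delta(z^*,z). \tag{18}$$

**Part (a).** Write $\rho=\rho_p$, $\delta_t=\Delta(z_t,p)$, $\delta_*=\Delta(z^*,p)$ and $D_t=\Delta_\rho(z^*,z_t)$. The optimality condition of the update and convexity of $\Delta(\cdot,p)$ give

$$\langle G(p)+g_t,z_{t+1}-z^*\rangle+3\eta L^2(\delta_{t+1}-\delta_*)\le\frac{D_t-D_{t+1}-\Delta_\rho(z_{t+1},z_t)}\eta.$$

Since $\mu\le L$, we have $\eta\le1/(2L)$. Add the bound of Lemma 1 on $\langle g_t,z_t-z_{t+1}\rangle$:

$$\langle G(p),z_{t+1}-z^*\rangle+\langle g_t,z_t-z^*\rangle\le\frac{D_t-D_{t+1}}\eta+2\eta L^2(\delta_t-\delta_{t+1})+3\eta L^2\delta_*. \tag{19}$$

Lemma 1 with $z=z_m$ and $u=z^*$, averaged over $k$, also gives

$$\langle G(z_m)-G(p),z_m-z^*\rangle\le\frac{D_m}\eta+\eta L^2(2\delta_m+\delta_*). \tag{20}$$

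Sum (19) over $t=0,\dots,m-1$, add (20), and take expectations. We have $g_0=0$, $\delta_0=0$ and $\mathbb E[g_t\mid z_t]=G(z_t)-G(p)$. Also $D_0\le\tau\delta_*$ by (6). Hence

$$\sum_{t=1}^m\mathbb E\langle G(z_t),z_t-z^*\rangle\le\Big(\frac\tau\eta+4m\eta L^2\Big)\delta_*.$$

By (18) and the choice of $\eta$ and $m$,

$$\mathbb E\Delta(z^*,p^+)\le\Big(\frac\tau{\eta\mu m}+\frac{4\eta L^2}\mu\Big)\delta_*\le\frac12\delta_*.$$

The epoch uses at most $n+2m$ queries.

**Part (b).** Condition on the current center $w$. Let $\hat w$ solve the variational inequality for the components (7), and let $w^+$ be the next center. The defining inequality for $\hat w$, tested at $z^*$, is

$$\big\langle G(\hat w)+\alpha(\nabla h(\hat w)-\nabla h(w)),\,\hat w-z^*\big\rangle\le0.$$

With (18) and the three-point identity, this gives

$$(\alpha+\mu)\Delta(z^*,\hat w)+\alpha\Delta(\hat w,w)\le\alpha\Delta(z^*,w).$$

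Thus $\Delta(z^*,\hat w)\le(1-q)\Delta(z^*,w)$ and $\Delta(\hat w,w)\le\Delta(z^*,w)$. By part (a) and the number of epochs,

$$\mathbb E\Delta(\hat w,w^+)\le\Big(\frac q{6\chi}\Big)^2\Delta(z^*,w).$$

The three-point identity also gives

$$\Delta(z^*,w^+)=\Delta(z^*,\hat w)+\Delta(\hat w,w^+)+\langle\nabla h(\hat w)-\nabla h(w^+),z^*-\hat w\rangle.$$

By part 1 of Assumption 1, the last term is at most $2\chi\sqrt{\Delta(\hat w,w^+)\Delta(z^*,\hat w)}$. Jensen's inequality now yields

$$\mathbb E\Delta(z^*,w^+)\le\Big(1-q+\frac{q^2}{36\chi^2}+\frac q3\Big)\Delta(z^*,w)\le\Big(1-\frac q2\Big)\Delta(z^*,w).$$

Since $1/q=1+\kappa/\sqrt n$, it suffices to use $O((1+\kappa/\sqrt n)\log\frac1\epsilon)$ centers. The components (7) have condition number at most $1+\sqrt n$, so each epoch costs $O(n\tau)$ queries. Each center requires $O(\log(2\chi\kappa))$ epochs. Multiplying these three bounds proves the claim. ∎

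### B.3 Proof of Corollary 2

Put $\nu=\epsilon/(2\Theta)$ and add $\nu(\nabla h-\nabla h(w_0))$ to every component. Assumption 1 then holds with constants $L+\nu$ and $\nu$. The new solution $z_\nu$ satisfies, for all $u\in Z$,

$$\langle G(z_\nu),z_\nu-u\rangle\le\nu\langle\nabla h(z_\nu)-\nabla h(w_0),u-z_\nu\rangle\le\nu\Delta(u,w_0)\le\epsilon/2.$$

Part 3 of Assumption 1 makes $K$ convex-concave, so the duality gap of $z_\nu$ is at most $\epsilon/2$. The gap is $\sqrt2\,\Gamma$-Lipschitz. Its value at $\hat z$ is therefore at most

$$\epsilon/2+2\Gamma\sqrt{\Delta(z_\nu,\hat z)}.$$

Apply Theorem 3(b) with relative accuracy $\min\{1/2,\ \epsilon^2/(16\Gamma^2\Theta)\}$, and use Jensen's inequality. ∎
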